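# On the Evaluation Complexity of Derivative-Free Methods under Bounded Noise.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods are usually run on function values that carry errors. Consider a nonconvex objective in $n$ variables with an $L$-Lipschitz gradient, evaluated with errors of at most $\epsilon_f$. Chaudhry and Scheinberg proved that a geometry-correcting trust-region method reaches gradient norm $\epsilon$ in $\mathcal O(n^2\epsilon^{-2})$ evaluations, provided $\epsilon=\Omega(\sqrt{n\epsilon_f})$. We determine how the cost depends jointly on dimension, accuracy and noise. When $\theta=L\epsilon_f/\epsilon^2$ is below an absolute constant, the best randomized method needs order $n\epsilon^{-2}\exp(\Theta(n\theta^2))$ evaluations. This holds in every dimension $n\ge 60$, however small $\epsilon$ is, so the exponential price of noise is paid at each of $\epsilon^{-2}$ steps. For deterministic methods the exponent is $\Theta(n\theta)$, with a factor $n$ between our prefactors. We also give a geometry-correcting method that, without knowing $L$, $\epsilon_f$ or $\epsilon$, uses $\mathcal O(n\epsilon^{-2})$ evaluations for all $\epsilon=\Omega(n^{1/4}\sqrt{\epsilon_f})$. No method attains this complexity on a larger range.

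## 1 Introduction.

Derivative-free optimization (DFO) deals with objectives that can be evaluated but whose derivatives are unavailable. The values typically come from a simulation, so they are both expensive and inexact. Model-based trust-region methods in the style of Powell [16, 7] save evaluations by interpolating stored values and repairing the sample set one point at a time. A complexity theory for such methods has to say how many evaluations a given accuracy costs, and how this cost changes with the noise.

We consider the problem
$$\min_{x\in\mathbb R^n}\phi(x)$$
and count the evaluations made until an $\epsilon$-stationary point, meaning a point with $\|\nabla\phi(x)\|\le\epsilon$, is reached. The following assumptions hold throughout.

**Assumption 1.1 (Objective).** The gradient of $\phi$ is $L$-Lipschitz on $\mathbb R^n$, and the starting point satisfies $\phi(x_0)-\inf\phi\le D$.

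**Assumption 1.2 (Bounded noise).** A call to the oracle at $x$ returns a number $f(x)$ with $|f(x)-\phi(x)|\le\epsilon_f$.

The errors are otherwise arbitrary. They may depend on earlier calls, as they do for a warm-started simulation. We call the oracle *fixed* if its answer is a function of $x$ alone.

Chaudhry and Scheinberg [5, Theorem 4.5] proved that a deterministic geometry-correcting method needs $\mathcal O(n^2\epsilon^{-2})$ evaluations when $\epsilon=\Omega(\sqrt{n\epsilon_f})$. They obtained $\mathcal O(n\epsilon^{-2})$ with short finite differences under the same restriction, and with random subspaces for exact values; see also [4]. Chaudhry, Scheinberg and Sun [6] analyze Powell's full geometry handling and a noisy subspace method. They also show that a dimension-dependent acceptance test saves a factor $\sqrt n$ for full-space models, again for $\epsilon=\Omega(\sqrt{n\epsilon_f})$.

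To state our results, put
$$T=\frac{LD}{\epsilon^2},\qquad \theta=\frac{L\epsilon_f}{\epsilon^2}.$$
Let $N_{\rm rand}$ be the least $N$ for which some randomized algorithm, on every admissible objective and oracle, queries an $\epsilon$-stationary point within $N$ calls with probability at least $1/2$. The algorithm may know all the parameters. Define $N_{\rm det}$ likewise for deterministic algorithms. We prove that there are absolute constants $c,C>0$ such that, for $n\ge60$, $T\ge C$ and $0\le\theta\le c$,
$$c\,nT e^{cn\theta^2}\le N_{\rm rand}\le C\,nTe^{Cn\theta^2},\qquad c\,T\big(n+e^{cn\theta}\big)\le N_{\rm det}\le C\,nTe^{Cn\theta}.\tag{1.1}$$

The main content of (1.1) is that the costs of dimension, accuracy and noise multiply. The lower bounds for bounded noise in [17, 10, 15, 12] hide a single direction. They give a one-time cost of at most $e^{\mathcal O(n)}$, which is negligible against $\epsilon^{-2}$ when $n$ is fixed and $\epsilon\to0$. The $\Omega(\epsilon^{-2})$ lower bound of [3], recently obtained in fixed dimension [20, 21], concerns exact oracles. Neither kind of result excludes a method that overcomes the noise once and then proceeds at the noiseless rate. By (1.1), there is no such method.

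Section 2 presents a geometry-correcting method with complexity $\mathcal O(n\epsilon^{-2})$ for $\epsilon=\Omega(n^{1/4}\sqrt{\epsilon_f})$, which improves both parts of [5, Theorem 4.5]. Section 3 uses larger sample sets to prove the upper bounds in (1.1). Section 4 constructs hard functions in fixed dimension, and Section 5 derives the lower bounds. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Geometry-correcting method based on random simplices.

We follow the design of [5, Algorithm 2] with two changes. First, geometry steps move the sample set toward a randomly rotated regular simplex inscribed in the trust region. Second, the radius is driven by a counter and changes more slowly as it gets smaller. This keeps a run of unlucky models from pushing the radius below the noise level.

Let $n\ge3$, and fix unit vectors $v_0,\dots,v_n$ forming a regular simplex, so that
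$$\sum_j v_j=0,\qquad \sum_jv_jv_j^T=\tfrac{n+1}{n}I.\tag{2.1}$$
For an affinely independent set $\mathcal Y$ of $n+1$ points, let $\ell_y$, $y\in\mathcal Y$, be its affine Lagrange polynomials. The model is
$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks,$$
where $g_k$ is the gradient of the affine interpolant of $f$ on $\mathcal Y_k$. Function values are stored and reused.

**Algorithm 1: Geometry correction toward a random simplex.**

*Inputs:* $x_0$, $\Delta_0>0$, $\gamma,\eta_1\in(0,1)$, $\eta_2>0$, and an affinely independent set $\mathcal Y_0$ of $n+1$ points.

*Initialization:* Evaluate $f$ at $x_0$ and on $\mathcal Y_0$, set $i=0$, and start a round.

*Start of a round at $x$:* Set the radius to $\Delta=\gamma^{\lfloor\sqrt i\rfloor}\Delta_0$. Draw a fresh Haar matrix $U\in SO(n)$ and set $\mathcal Z=\{x+\Delta Uv_j\}_{j=0}^n$.

For $k=0,1,2,\dots$, with $\Delta_k$ the current radius, compute $s_k\approx\arg\min_{\|s\|\le\Delta_k}m_k(x_k+s)$. If $\|g_k\|\ge\eta_2\Delta_k$, compute
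$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)}.$$
Then perform the first applicable step.

1. *Success:* $\|g_k\|\ge\eta_2\Delta_k$ and $\rho_k\ge\eta_1$. Set $x_{k+1}=x_k+s_k$ and exchange it for any $y\in\mathcal Y_k$ with $\ell_y(x_{k+1})\ne0$. Set $i\leftarrow\max\{i-1,0\}$ and start a new round.
2. *Geometry correction:* $\mathcal Y_k\ne\mathcal Z$. Keep the iterate. Choose $y\in\mathcal Y_k\setminus\mathcal Z$ and $z\in\mathcal Z\setminus\mathcal Y_k$ maximizing $|\ell_y(z)|$. Evaluate $f(z)$ and replace $y$ by $z$.
3. *Failure:* Keep the iterate, set $i\leftarrow i+1$, and start a new round.

**Assumption 2.1.** There are constants $\kappa_{bhm}>0$ and $\kappa_{fcd}\in(0,1]$ such that $\|H_k\|\le\kappa_{bhm}$ and
$$m_k(x_k)-m_k(x_k+s_k)\ge\frac{\kappa_{fcd}}2\|g_k\|\min\Big\{\frac{\|g_k\|}{\kappa_{bhm}},\Delta_k\Big\}.$$

**Lemma 2.2 (cost of a round).** Every $\mathcal Y_k$ is affinely independent, and a round makes at most $2n+3$ oracle calls.

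*Proof.* An exchange with a nonzero Lagrange value preserves affine independence. Let $z\in\mathcal Z\setminus\mathcal Y_k$. If $\ell_y(z)=0$ for all $y\in\mathcal Y_k\setminus\mathcal Z$, then $z=\sum_y\ell_y(z)y$ is an affine combination of other points of $\mathcal Z$, which is impossible. So each correction is such an exchange, and it enlarges $\mathcal Y_k\cap\mathcal Z$. A round therefore has at most $n+1$ corrections of at most two calls each, followed by at most one more call. ∎

Define
$$\kappa_{eg}=\Big(3+\sqrt{72\log(2/\gamma)}\Big)L,\qquad \kappa_{ef}=\kappa_{eg}+\frac{5L+\kappa_{bhm}}2,$$
$$C_1=\Big(\max\Big\{\eta_2,\kappa_{bhm},\frac{2\kappa_{ef}}{(1-\eta_1)\kappa_{fcd}}\Big\}+\kappa_{eg}\Big)^{-1},\qquad C_2=\frac{\eta_1\eta_2\kappa_{fcd}}2\min\Big\{\frac{\eta_2}{\kappa_{bhm}},1\Big\}.$$
None of these constants depends on $n$. The next lemma is standard; compare [5, Lemmas 2.4 and 2.5] and [6, Lemma 2.3].

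**Lemma 2.3 (successful steps).** A successful iteration decreases $f$ by at least $C_2\Delta_k^2$. Iteration $k$ is successful if $\|g_k-\nabla\phi(x_k)\|\le\kappa_{eg}\Delta_k$, $\epsilon_f\le L\Delta_k^2$ and $\Delta_k\le C_1\|\nabla\phi(x_k)\|$.

*Proof.* The first claim follows from Assumption 2.1 and the acceptance test. For the second, we have $\|g_k\|\ge(C_1^{-1}-\kappa_{eg})\Delta_k\ge\max\{\eta_2,\kappa_{bhm}\}\Delta_k$. The predicted decrease is thus at least $\kappa_{fcd}\|g_k\|\Delta_k/2$. The observed decrease differs from it by at most
$$\kappa_{eg}\Delta_k^2+\tfrac12(L+\kappa_{bhm})\Delta_k^2+2\epsilon_f\le\kappa_{ef}\Delta_k^2.$$
Hence $1-\rho_k\le2\kappa_{ef}\Delta_k/(\kappa_{fcd}\|g_k\|)\le1-\eta_1$. ∎

### 2.1 Ensuring fully-linear models.

For the sample sets of [5], the gradient error can be of order $\sqrt nL\Delta$. On a random simplex the factor $\sqrt n$ disappears. The Taylor remainder is nearly constant on the sphere, and the intercept of the interpolant absorbs that constant. Shamir [18] used concentration in this way for two-point estimators, and random orthogonal frames are studied in [8].

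We use two standard facts. A $\Lambda$-Lipschitz function on the unit sphere of $\mathbb R^n$ has variance at most $\Lambda^2/(n-1)$, by the Poincaré inequality. If $X$ is $1$-Lipschitz on $SO(n)$ in the Frobenius norm, then $\mathbb P(X\ge\mathbb EX+t)\le e^{-(n-2)t^2/24}$ [13, Theorem 5.17].

**Lemma 2.4 (random simplex).** Let $g$ be the gradient of the affine interpolant of $f$ on $\{x+\Delta Uv_j\}$, with $U$ Haar distributed. With probability at least $1-e^{-nt^2/72}$, whatever the oracle errors are,
$$\|g-\nabla\phi(x)\|\le(2+t)L\Delta+\sqrt n\,\epsilon_f/\Delta.$$

*Proof.* The function $r(u)=\phi(x+\Delta u)-\phi(x)-\Delta\nabla\phi(x)^Tu$ is $L\Delta^2$-Lipschitz on the unit ball. Let $\bar r$ be its mean on the sphere, and let $e_j$ be the oracle errors. By (2.1),
$$g-\nabla\phi(x)=\frac n{(n+1)\Delta}\sum_j\big(r(Uv_j)-\bar r+e_j\big)Uv_j.$$
Also by (2.1), $\|\sum_ja_jv_j\|\le\sqrt{(n+1)/n}\,\|a\|$ for all $a\in\mathbb R^{n+1}$. The error is therefore at most $L\Delta X(U)+\sqrt n\epsilon_f/\Delta$, where
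$$X(U)=\frac1{L\Delta^2}\Big(\frac n{n+1}\sum_j(r(Uv_j)-\bar r)^2\Big)^{1/2}.$$
Each $Uv_j$ is uniform on the sphere, so $\mathbb EX^2\le n/(n-1)\le4$. Moreover,
$$|X(U)-X(U')|^2\le\frac n{n+1}\sum_j\|(U-U')v_j\|^2=\|U-U'\|_F^2.$$
The claim follows from concentration on $SO(n)$ and $n-2\ge n/3$. ∎

### 2.2 Complexity implications.

**Theorem 2.5.** Let Assumption 2.1 hold, and suppose that
$$\frac{n^{1/4}\sqrt{\epsilon_f/L}}{\gamma C_1}\le\epsilon<\frac{\Delta_0}{C_1}.$$
Put $\lambda=\lceil\log_\gamma(C_1\epsilon/\Delta_0)\rceil$ and $S=(D+2\epsilon_f)/(C_2\gamma^2C_1^2\epsilon^2)$. With probability at least $1-(S+1)(C_1\epsilon/\Delta_0)^{2n}$, Algorithm 1 reaches an $\epsilon$-stationary iterate within
$$n+2+(2n+3)\big(2S+(\lambda+1)^2\big)$$
oracle calls.

*Proof.* Stop the process when a round starts at an $\epsilon$-stationary point or with $i=(\lambda+1)^2$. Until then the radius exceeds $\gamma C_1\epsilon$. The stored value of $f$ at the iterate can fall by at most $D+2\epsilon_f$ in total, so Lemma 2.3 allows at most $S$ successes. The counter then allows at most $S+(\lambda+1)^2$ failures. Lemma 2.2 gives the stated number of calls. It remains to bound the probability of stopping with $i=(\lambda+1)^2$.

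While $\lambda^2\le i<(\lambda+1)^2$, the radius satisfies $\gamma C_1\epsilon<\Delta\le C_1\epsilon$, and hence $\sqrt n\epsilon_f\le L\Delta^2$. A round can fail only when $\mathcal Y_k=\mathcal Z$. By Lemmas 2.3 and 2.4, with $t^2=72\log(2/\gamma)$, its conditional probability of failure is at most $p=(\gamma/2)^n$.

Put $w=(1-p)/p\ge\gamma^{-n}$. Then $w^i$ is a supermartingale while $i$ stays in this range. An excursion that starts at $\lambda^2$ therefore reaches $(\lambda+1)^2$ before $\lambda^2-1$ with probability at most
$$w^{-2\lambda}\le(C_1\epsilon/\Delta_0)^{2n}.$$
Every excursion but the last ends with a success, so there are at most $S+1$ excursions. ∎

With constants independent of $n$, $\epsilon$ and $\epsilon_f$, the number of evaluations is thus
$$N_\epsilon=\mathcal O(n\epsilon^{-2})\qquad\text{for }\epsilon=\Omega\big(n^{1/4}\sqrt{\epsilon_f}\big).$$
The failure probability decays like $\epsilon^{2n-2}$.

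## 3 Extension to larger sample sets.

More noise can be tolerated by sampling more densely inside small blocks. Fix $q\in\{1,\dots,n\}$ and split $\mathbb R^n$ into $J=\lceil n/q\rceil\le2n/q$ coordinate subspaces $V_j$ of dimension at most $q$. Choose a $\frac12$-net $\mathcal N_j$ of the unit sphere of $V_j$ with $|\mathcal N_j|\le5^q$. Given $U\in SO(n)$ and $h>0$, define
$$g=U\sum_jg^j,\qquad g^j\in\arg\min_{w\in V_j}\ \max_{u\in\mathcal N_j}\Big|w^Tu-\frac{f(x+hUu)-f(x-hUu)}{2h}\Big|.\tag{3.1}$$
This takes at most $2n5^q$ calls.

**Lemma 3.1 (block models).** We have $\|g-\nabla\phi(x)\|\le3X+3\sqrt J\epsilon_f/h$, where $X$ does not depend on the oracle errors. For every $U$, $X\le\sqrt JLh/2$. For Haar distributed $U$, $\mathbb EX^2\le40L^2h^2$.

*Proof.* Let
$$r(u)=\frac{\phi(x+hu)-\phi(x-hu)}{2h}-\nabla\phi(x)^Tu.$$
On the unit ball, $r$ is odd, $Lh$-Lipschitz, and bounded by $Lh/2$. Put $X_j=\max_{u\in\mathcal N_j}|r(Uu)|$ and $X^2=\sum_jX_j^2$.

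Let $\bar g^j$ be the projection of $U^T\nabla\phi(x)$ onto $V_j$. Its residual in (3.1) is at most $X_j+\epsilon_f/h$, and so is that of $g^j$. Every unit vector of $V_j$ has inner product at least $7/8$ with a point of $\mathcal N_j$. Hence $\|g^j-\bar g^j\|\le\frac{16}7(X_j+\epsilon_f/h)$, which gives the first two claims.

For Haar $U$, the variable $r(Uu)$ has median zero. Lévy's inequality [14] gives $\mathbb P(|r(Uu)|>t)\le2e^{-(n-2)t^2/(2L^2h^2)}$. A union bound and integration yield
$$\mathbb EX_j^2\le\frac{2L^2h^2}{n-2}\big(1+\log(2\cdot5^q)\big)\le\frac{20qL^2h^2}n.$$
Summing over $j$ finishes the proof. ∎

**Theorem 3.2.** If $n\ge3$, $T\ge1$ and $\theta\le10^{-5}$, then
$$N_{\rm rand}\le CnTe^{Cn\theta^2},\qquad N_{\rm det}\le CnTe^{Cn\theta}.$$

*Proof.* We use linear models and the fixed radius $\Delta=\epsilon/(4L)$. At $x$, compute $g$ by (3.1). If $g\ne0$, try $x^+=x-\Delta g/\|g\|$, and accept it if $f(x^+)\le f(x)-\epsilon^2/(16L)$. At most $16T+32\theta\le17T$ steps are accepted.

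Suppose $\|\nabla\phi(x)\|>\epsilon$ and $\|g-\nabla\phi(x)\|\le\epsilon/4$. Then $\nabla\phi(x)^Tg/\|g\|\ge\epsilon/2$, so $\phi(x)-\phi(x^+)\ge3\epsilon^2/(32L)$. Since $2\epsilon_f\le\epsilon^2/(32L)$, the step is accepted.

For the deterministic bound, take $U=I$, $q=1+\lfloor600n\theta\rfloor$ and $h=\epsilon/(12L\sqrt J)$. By Lemma 3.1 the gradient error is at most $\epsilon/8+36J\theta\epsilon\le\epsilon/4$. Every step is accepted until the iterate is $\epsilon$-stationary.

For the randomized bound, draw a fresh $U$ at each iteration, and take $q=1+\lfloor2\cdot10^8n\theta^2\rfloor$ and $h=\epsilon/(312L)$. With conditional probability at least $3/4$ we have $X\le13Lh$. The error is then at most $\epsilon/8+936\sqrt J\theta\epsilon\le\epsilon/4$. The expected number of iterations before stationarity is thus at most $23T$, and Markov's inequality applies.

In both cases an iteration costs at most $2n5^q+1$ calls. ∎

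## 4 Hard functions in fixed dimension.

We construct a function that decreases along a hidden random curve and, away from the curve, slopes back toward its start. This principle goes back to [19]. Random curves are used in [2], recursive constructions in [22], and the exponent $\epsilon^{-2}$ is reached in fixed dimension in [20, 21].

We need a further property. At each of order $T$ successive places, the continuation of the curve must be detectable only through inner products with a fresh random vector, so that noise can mask it. The construction is self-contained, and its constants do not depend on $n$.

Let $n\ge60$ and $d=\lfloor(n-1)/2\rfloor\ge29$. Write $x=(z,y)$, where $z\in\mathbb R$ is called *time* and $y=(y^{(1)},y^{(2)})\in\mathbb R^d\times\mathbb R^{n-1-d}$ consists of two *blocks*. A dot denotes differentiation in $z$. Fix three smooth functions on $\mathbb R$:

- $\tau$ is nondecreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and has $\tau'\le2$.
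- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and vanishes on $[4,\infty)$.
- $\chi_0$ is bounded and nonincreasing, vanishes on $[9,\infty)$, and has $\chi_0'\le-1$ on $[1,4]$.

### 4.1 The curve.

Let $R_0=2^{64}$ and $R_{k+1}=R_k^{9/8}$, so that $R_{k+1}\ge256R_k$. Let $B_1=1$, and for $k\ge2$ let $B_k$ be the power of two in $(R_{k+2}/2,R_{k+2}]$.

Divide the half-line $z\ge0$ into consecutive *stages* $a=1,2,\dots$. Stage $a$ consists of one *transit* of level $k$ for each $k$ with $B_k\mid a$, in increasing order of $k$. Thus every stage begins with a transit of level one, and a transit of level $k\ge2$ directly follows one of level $k-1$ in the same stage.

A transit of level $k$ has four *phases*: closing, first move, second move, and opening. Each phase is an interval $[t,t+R_{k+1})$, on which we write $\tau_z=\tau((z-t)/R_{k+1})$.

The sum $C_0=\sum_k4R_{k+1}/B_k$ is finite. Fix an even integer $M\ge2$. The first $M$ stages have total length $Z\le C_0M$. A run of consecutive transits of level at most $k$ lies within $2B_{k+1}$ consecutive stages, so
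$$\text{the length of such a run is at most }\ 2C_0B_{k+1}\le2C_0R_{k-1}^{5/3}.\tag{4.1}$$

Each transit of level $k$ has two *keys*, one in each block. They are uniform on the spheres of radius $R_{k+1}/8$, and all keys are independent.

The offset $\xi_k(z)\in\mathbb R^{n-1}$ is initially zero and changes only during moves of level $k$. In the first move, its first block passes from its current value $u$ to the first key $v$, as $(1-\tau_z)u+\tau_zv$. The second move does the same in the second block. Put
$$\pi_k=\sum_{l\ge k}\xi_l\quad(k\ge1),\qquad\pi=\pi_0=\pi_1.$$
The hidden curve is $z\mapsto(z,\pi(z))$. We have
$$\|\dot\pi\|\le\tfrac12,\qquad\|\pi_l-\pi_k\|\le R_k/4\quad(l\le k).\tag{4.2}$$

### 4.2 The function.

The *bump* with center $o$ and radius $\rho$ is $[o,\rho](y)=\chi(\|y-o\|^2/\rho^2)$. Let $P_k(z,y)=[\pi_k(z),R_k](y)$. By (4.2), $P_{k+1}=1$ on the support of $P_k$.

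Each time $s\ge0$ contributes a term $b_s$ that deepens the function around the curve from then on. This term spreads with age, which keeps the total curvature bounded. During transits it is confined to a narrow tube, which hides where the curve goes.

For $0\le s\le z$, let $j$ be the level of the transit containing $z$. Let $l=l(s,z)$ be the highest level of a transit ending in $(s,z]$, or $j-1$ if there is none. In either case $l\ge j-1$. Define
$$E_s(z,\cdot)=\begin{cases}P_l&\text{if }l>j,\\ (1-\tau_z)P_l+\tau_zP_{j-1}&\text{if }l\le j,\text{ in the closing phase},\\ P_{j-1}&\text{if }l\le j,\text{ in the two moves},\\ \big[(1-\tau_z)\pi_{j-1}+\tau_z\pi_j,\ (1-\tau_z)R_{j-1}+\tau_zR_j\big]&\text{if }l\le j,\text{ in the opening phase}.\end{cases}\tag{4.3}$$
Over a transit, $E_s$ passes from $P_l$ to $P_{\max\{l,j\}}$, so the pieces join smoothly. The bump in the last line vanishes for $\|y-\pi_j\|\ge2R_j$. Set
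$$b_s(z,y)=[\pi(s),1+2(z-s)](y)\;E_s(z,y).$$
Let $\sigma(s)=2\tau(s)$. Define $\alpha$ by $\alpha(0)=0$ and $\dot\alpha(z)=-1+2\tau(z-1)+2\tau(z-Z+1)$. Finally, put
$$F(z,y)=\alpha(z)+\tfrac1{10}\sqrt{1+\|y\|^2}-\chi_0\big(\|y-\pi(z)\|^2\big)-\int_0^{\max\{z,0\}}\sigma(s)\,b_s(z,y)\,ds.\tag{4.4}$$
The function $F(z,\cdot)$ depends only on the keys of moves that began before time $z$.

**Lemma 4.1 (smoothness).** For all keys, $\nabla F$ is $C$-Lipschitz and $F(0)-\inf F\le CM$.

*Proof.* Since $0\le b_s\le1$, we have $F\ge\alpha(z)-2\max\{z,0\}-C\ge-3Z-C$. This proves the second claim.

Suppose a bump satisfies $\|\dot o\|,|\dot\rho|\le C$ and $\|\ddot o\|,|\ddot\rho|\le C/\rho$. Then its gradient and Hessian in $(z,y)$ have norms at most $C/\rho$ and $C/\rho^2$. All the bumps above are of this kind.

With $k=\max\{l,j\}$, it follows that $\|\nabla E_s\|\le C/R_{k-1}$ and $\|\nabla^2E_s\|\le C/R_{k-1}^2$. By (4.1), $1+z-s\le CR_{k-1}^{5/3}$. The product rule gives
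$$\|\nabla b_s\|\le C(1+z-s)^{-3/5},\qquad\|\nabla^2b_s\|\le C(1+z-s)^{-6/5}.\tag{4.5}$$

By (4.2), $E_z(z,y)=1$ when $\|y-\pi(z)\|\le2$. Hence $b_z(z,y)=\chi(\|y-\pi(z)\|^2)$, and the gradient of the integral in (4.4) is
$$\sigma(z)\chi\big(\|y-\pi(z)\|^2\big)(1,0)+\int_0^{\max\{z,0\}}\sigma(s)\nabla b_s\,ds.\tag{4.6}$$
This is $C$-Lipschitz, because $\nabla b_s$ is bounded and the Hessian bound in (4.5) is integrable. The other terms of (4.4) have bounded Hessians. ∎

**Lemma 4.2 (location of stationary points).** For all keys, $\|\nabla F\|>1/12$ outside the set
$$\mathcal G=\{(z,y):\ Z-1<z<Z,\ \|y-\pi(z)\|\le1\}.$$

*Proof.* Let $r=\|y-\pi(z)\|$. For $r>0$, let $\nu=(y-\pi(z))/r$ and $\partial_\nu=\nu^T\nabla_y$. By (4.2), every bump $\beta=[o,\rho]$ occurring in $b_s$ satisfies
$$\|o-\pi(z)\|\le(\rho-1)/2,\qquad\|\dot o\|+2|\dot\rho|\le4.$$
In particular $\beta=1$ when $r\le1$.

Where $\nabla\beta\ne0$ we have $\rho\le\|y-o\|\le2\rho$, so the angle between $y-o$ and $\nu$ is at most $30^\circ$. Therefore $\partial_\nu\beta\le-\frac{\sqrt3}2\|\nabla_y\beta\|$ and $|\partial_z\beta|\le4\|\nabla_y\beta\|$. This gives
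$$\partial_\nu\beta\le0,\qquad(\partial_z+5\partial_\nu)\beta\le0.\tag{4.7}$$
These inequalities also hold for the second line of (4.3), since $\dot\tau_z(P_{j-1}-P_l)\le0$. They pass to products of nonnegative functions, so they hold for $b_s$. They hold for $\chi_0(r^2)$ as well.

Let $F_0=F-\frac1{10}\sqrt{1+\|y\|^2}$. We apply (4.6) and (4.7) in three regions.

- If $r\le1$, each $b_s$ attains its maximum, so $\nabla b_s=0$. The derivative of $F_0$ along $(1,\dot\pi)$ is $\dot\alpha(z)-\sigma(z)$. It is at most $-1$ for $z\le Z-1$ and equals $1$ for $z\ge Z$.
- If $1<r<2$, then $\partial_\nu F_0\ge-2r\chi_0'(r^2)\ge2$.
- If $r\ge2$ and $z\ge2$, then $(\partial_z+5\partial_\nu)F_0\ge\dot\alpha(z)\ge1$.

In these regions, outside $\mathcal G$, we get $\|\nabla F\|\ge1/\sqrt{26}-1/10>1/12$. In the remaining region $r\ge2$ and $z<2$. There $\pi(z)=0$ and $\partial_\nu F_0\ge0$, so $\partial_\nu F\ge2/(10\sqrt5)>1/12$. ∎

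## 5 Lower bounds on the number of evaluations.

We reveal the keys gradually and bound how fast an algorithm can force this process forward. The first move of the level-one transit of a stage is called the *gate* of that stage.

Suppose the keys of stages $1,\dots,a$ are revealed, and let $[t_0,t_1)$ be the gate of stage $a+1$. A query $(z,y)$ is *known* if $z<t_0$, a *gate query* if $t_0\le z<t_1$, and *remote* if $z\ge t_1$. At a known query, the revealed keys determine $F$.

### 5.1 Information contained in a query.

**Lemma 5.1 (remote queries).** Let $x=(z,y)$ be remote, with $z$ in stage $a'$. Let $k$ be the highest level of an unrevealed move that has ended by time $z$. Then $a'-a\le B_{k+1}$.

Moreover, $x$ and the revealed keys single out an unrevealed key $\omega$ of level $k$, in a stage at most $a'$, and a ball of radius $2R_k$ in its block. If $\omega$ lies outside this ball, then:

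1. $x\notin\mathcal G$, and $F(x)$ equals a number determined by $x$ and the revealed keys.
2. If $z$ lies in a first move, then $\|y^{(2)}-\pi^{(2)}(z)\|>R_1$.

*Proof.* None of $a+1,\dots,a'-1$ is divisible by $B_{k+1}$, which gives the first claim. Let $j$ be the level of the transit containing $z$. Then $j\le k+1$, and $j=k+1$ is possible only in the closing phase or the first move.

If $j=k$ and $z$ is in the second move or the opening phase, let $i=1$ and let $\omega$ be the first key of this transit. Otherwise let $i=2$, and let $\omega$ be the second key of the last completed transit of level $k$.

In both cases $\omega$ is unrevealed and $\xi_k^{(i)}(z)=\omega$. No unrevealed move of level above $k$ has begun in block $i$, so the revealed keys determine $\pi_{k+1}^{(i)}(z)$. Take the closed ball of radius $2R_k$ around $y^{(i)}-\pi_{k+1}^{(i)}(z)$.

If $\omega$ is outside this ball, then $\|y^{(i)}-\pi_k^{(i)}(z)\|>2R_k$. By (4.2), $\|y^{(i)}-\pi^{(i)}(z)\|>R_1$. This proves claim 2 and shows $x\notin\mathcal G$. It also shows that the $\chi_0$ term, the bumps $P_0,\dots,P_k$, and every $E_s$ with $l(s,z)\le k$ vanish at $x$.

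If $l=l(s,z)>k$, then a revealed transit ends after $s$, so $\pi(s)$ is determined. The value $E_s(x)$ is then $P_l(x)$ if $l>j$, is $(1-\tau_z)P_l(x)$ if $l=j$ in the closing phase, and is zero otherwise. In the first two cases the revealed keys determine $\pi_l(z)$. This proves claim 1. ∎

Now consider a gate $[t_0,t_1)$ with key $v$. Put
$$u=\xi_1^{(1)}(t_0),\qquad w(x)=y^{(1)}-\pi^{(1)}(t_0),\qquad p(x)=\big(v^Tw(x),\,v^Tu\big).$$
Fix $\delta\in[0,1/100]$, and call a vector $w\in\mathbb R^d$ *quiet* if $|v^Tw|\le\delta\|v\|\|w\|$.

**Lemma 5.2 (gate queries).** There is a function $\Phi(x,p)$, determined by the keys of earlier stages, such that $F(x)=\Phi(x,p(x))$ for $z\in[t_0,t_1]$. For such $z$ it has the following properties.

1. If $\|y-\pi(t_0)\|\ge R_2$ or $\|y^{(2)}-\pi^{(2)}(t_0)\|\ge2R_0$, then $F(x)=\Phi(x,0)$.
2. If $\|y-\pi(t_0)\|\le2R_2$ and $\|p\|\le R_2^2$, then $\|\nabla_p\Phi\|\le C$ and $\|\nabla_x\nabla_p\Phi\|\le C$.
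3. Let $\mathcal X$ be a set of points with times in the gate. Suppose $u$, $w(x)$ and $w(x)-w(\tilde x)$ are quiet for all $x,\tilde x\in\mathcal X$. Then there is a $C\delta$-Lipschitz function $\zeta$ on $\mathbb R^n$ with $F-\zeta=\Phi(\cdot,0)$ on $\mathcal X$, which vanishes outside
$$\Omega=\{t_0<z<t_1,\ \|y^{(2)}-\pi^{(2)}(t_0)\|<R_1\}.$$

*Proof.* Write $A_s=\|y-\pi(s)\|^2$. The part of $-F$ that depends on $v$ is
$$\chi_0(A_z)+\chi(A_z/R_0^2)\int_{s_0}^z\sigma(s)\,\chi\Big(\frac{A_s}{(1+2(z-s))^2}\Big)ds.\tag{5.1}$$
Here $[s_0,z]$ is the set of $s$ with $l(s,z)\le1$. The point $s_0$ is fixed during the gate, and $z-s_0\le C$ by (4.1).

For $s\le t_0$, $A_s$ does not involve $v$. For $s\ge t_0$, viewing $u$ as a vector of $\mathbb R^{n-1}$, we have
$$A_s=\|y-\pi(t_0)+\tau_su\|^2+\tau_s^2(R_2/8)^2-2\tau_s(p_1+\tau_sp_2),\qquad p=p(x).\tag{5.2}$$
Define $\Phi$ by treating $p$ in (5.2) as a free variable.

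Under either hypothesis of claim 1, $A_z\ge4R_0^2$ both for $p=p(x)$ and for $p=0$. So (5.1) vanishes for both values. Claim 2 holds because (5.1) is built from fixed smooth functions, with data and a range of integration bounded by absolute constants.

For claim 3, put $H(x,p)=\Phi(x,p)-\Phi(x,0)$. In the convex region of claim 2, $H$ is $C$-Lipschitz in $p$ and $C\|p\|$-Lipschitz in $x$. Set $\zeta(x)=H(x,p(x))$ on $\mathcal X$ and $\zeta=0$ outside $\Omega$. These definitions agree by claim 1 and because $H=0$ at $z=t_0$.

Let $x\in\mathcal X$ with $\zeta(x)\ne0$. By claim 1, $\|y-\pi(t_0)\|<R_2$ and $\|y^{(2)}-\pi^{(2)}(t_0)\|<2R_0$. Quietness gives $|p_1|+|p_2|\le9\delta\|v\|^2$ for $p=p(x)$. With this $p$, and also with $p=0$, formula (5.2) gives $A_{t_1}\ge(1-18\delta)\|v\|^2\ge4R_0^2$. Thus $H((t_1,y),p(x))=0$, and
$$|\zeta(x)|\le C\delta\min\{1,z-t_0,t_1-z\}\le C\delta\operatorname{dist}(x,\mathbb R^n\setminus\Omega).$$

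Now let $\tilde x\in\mathcal X$. If $\|\tilde y-\pi(t_0)\|>2R_2$, then $\zeta(\tilde x)=0$ and $\|x-\tilde x\|\ge1$. Otherwise $\tilde x$ is in the region of claim 2, and $\|p(x)-p(\tilde x)\|\le C\delta\|x-\tilde x\|$ by quietness. In both cases $|\zeta(x)-\zeta(\tilde x)|\le C\delta\|x-\tilde x\|$.

So $\zeta$ is $C\delta$-Lipschitz on its domain. McShane's theorem extends it to $\mathbb R^n$ with the same constant. ∎

### 5.2 Three oracles.

We may assume that the algorithm never stops and responds to every sequence of answers. The interaction is divided into *periods* of at most $Q$ queries. Suppose stages $1,\dots,a$ are revealed when a period begins, and let $v$ be the key of the next gate.

A remote query raises an *alarm* if the key $\omega$ of Lemma 5.1 lies in its ball. An alarm ends the period and reveals all stages up to the one containing the query. A period without an alarm ends after $Q$ queries and reveals stage $a+1$. We use three rules for answering.

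**Rule A (general noise).** Keep a subspace $W\subseteq\mathbb R^d$, equal to $\operatorname{span}\{u\}$ at the start of the period, and disclose the projection $v_W$ of $v$ onto it. At a gate query with
$$|(v-v_W)^Tw(x)|>\delta\|v\|\|w(x)\|,$$
first add $w(x)$ to $W$ and disclose the new $v_W$. Answer each gate query with $\Phi(x,(v_W^Tw(x),v_W^Tu))$ if $\|y-\pi(t_0)\|<R_2$, and with $\Phi(x,0)$ otherwise. Answer all other queries with $F(x)$.

By Lemma 5.2 the error is at most $C\delta$. For $\delta=0$ this is the exact oracle. The idea of answering from an estimate that is updated only when it errs is borrowed from private query release [9].

In the other two rules, a gate query raises an alarm unless $u$, $w(x)$ and $w(x)-w(\tilde x)$ are quiet for all earlier gate queries $\tilde x$ of the period. A gate query without an alarm is answered with $\Phi(x,0)$.

**Rule B (fixed oracle).** Answer with the function $f$ that equals $\Phi(x,0)$ when $z$ lies in some gate for which $u$ and $w(x)$ are quiet, and equals $F(x)$ otherwise. By Lemma 5.2, $|f-F|\le C\delta$. This is the hidden-cone device of [17, 15], applied at every gate.

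**Rule C (deterministic algorithms).** When a period ends, fix the function $\zeta$ of Lemma 5.2 for its gate, taking $\mathcal X$ to be its gate queries that raised no alarm. Use $\zeta=0$ for gates that never receive a period. Let $\bar\zeta$ be the sum of these functions. Answer known queries, and queries that raise an alarm, with $F(x)-\bar\zeta(x)$. Answer other remote queries with $F(x)$.

By Lemma 5.1, a remote query without an alarm lies outside the set $\Omega$ of every gate. So Rule B also returns $F(x)$ there, and every answer under Rule C agrees with the final function $F-\bar\zeta$.

Let the *record* consist of the algorithm's random seed, the revealed keys, the outcomes of all tests, and the disclosed projections. Under each rule, the record determines all answers given so far, and hence the next query. Take
$$Q=\Big\lfloor\frac d8e^{d\delta^2/10}\Big\rfloor\ \text{ for Rule A},\qquad Q=\Big\lfloor\frac1{12}e^{d\delta^2/4}\Big\rfloor\ \text{ for Rules B and C}.$$
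Rules B and C are used only when $Q\ge1$. In all cases $Q\le2^{d/4}$.

We need three facts about a uniform point of the unit sphere in $\mathbb R^d$.

- Its inner product with a fixed unit vector exceeds $\delta$ with probability at most $e^{-d\delta^2/2}$ [1, Lemma 2.2].
- It lies in a given ball of radius $\kappa<1$ with probability at most $\kappa^{d-1}$.
- Its first $d-2$ coordinates are uniform in the unit ball of $\mathbb R^{d-2}$.

By the second fact, the ball of Lemma 5.1 covers at most a fraction $\mu_k=(16R_k/R_{k+1})^{d-1}\le R_k^{-(d-1)/16}$ of the sphere of $\omega$. Since $B_{k+1}\le R_k^{3/2}$ and $d\ge29$,
$$QB_{k+1}\mu_k\le2^{d/4}R_0^{(25-d)/16}=2^{100-15d/4}\le2^{-8}.\tag{5.3}$$

### 5.3 Counting the queries.

An alarm *concerns $v$* if it is raised by a gate query, or by a remote query with $\omega=v$. Such an alarm reveals only stage $a+1$.

**Lemma 5.3 (one period).** Fix the record at the start of a period and all keys other than $v$. If $v$ is uniform on its sphere, an alarm concerning $v$ occurs in this period with probability at most $1/30$.

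*Proof.* Until the first such alarm, the queries coincide with those of the run in which these alarms are suppressed. We analyze that run.

Under Rules B and C it does not depend on $v$. At most $2Q^2$ vectors are tested for quietness, and at most $Q$ balls are tested. The probability is at most $4Q^2e^{-d\delta^2/2}+Q\mu_1\le1/36+2^{-8}<1/30$.

Under Rule A, each enlargement of $W$ increases $\|v_W\|^2$ by more than $\delta^2\|v\|^2$. So the set $I\subseteq\{1,\dots,Q\}$ of queries that enlarge $W$ has size at most $\min\{Q,\delta^{-2}\}$. This is at most $d/4$, because $Q\le d/4$ when $d\delta^2<4$.

Put $t=e^{-d\delta^2/10}$. Each such set has $t^{|I|}\ge e^{-d/10}$, while the sum of $t^{|I|}$ over all subsets is $(1+t)^Q\le e^{d/8}$. Hence there are at most $e^{d/10+d/8}\le2^{d/2}$ possible sets $I$.

Fix one of them, and consider the run that enlarges $W$ exactly at the gate queries indexed by $I$. It sees at most $d/4+1\le\lfloor d/2\rfloor$ adaptively chosen linear measurements of $v$. Orthonormalize their directions in order and complete them to a basis. By rotation invariance, the coordinate vector of $v/\|v\|$ in this basis is uniform on the unit sphere.

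In these coordinates, each tested ball has radius $16R_1/R_2=2^{-5}$, and its center depends only on the first $\lfloor d/2\rfloor$ coordinates. Drop the last two coordinates, so that the rest are uniform in a ball. A product of two unit balls lies in a ball of radius $\sqrt2$. By Fubini's theorem, a tested ball therefore contains the point with probability at most
$$2^{d/2}\big(2^{-5}\big)^{\lceil d/2\rceil-2}\le2^{10-2d}.$$
A union bound over $I$ and the $Q$ queries gives $2^{10-5d/4}<1/30$. ∎

**Lemma 5.4 (all periods).** Under each rule and for every algorithm, with probability at least $3/4$ none of the first $MQ/4$ queries lies in $\mathcal G$.

*Proof.* Every test or disclosure involves a single key, in a way determined by the preceding record. By induction, the unrevealed keys are independent given the record. Each of them, except the current gate key, is uniform on its sphere with the previously tested balls removed. The same is true of the gate key just before its period begins.

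By Lemma 5.1, a key of level $k$ in stage $a''$ is tested only while $a''-B_{k+1}\le a<a''$. It is thus tested at most $QB_{k+1}$ times. By (5.3), its conditional density with respect to the uniform law is at most $256/255$.

Consider one period, conditionally on the past. By Lemma 5.3 and the density bound, an alarm concerning $v$ has probability at most $1/28$. A query that tests another key, of level $k$, raises an alarm with probability at most $2\mu_k$ and then reveals at most $B_{k+1}$ stages. By (5.3), the expected number of stages revealed in this way during the period is at most $2^{-7}<1/28$.

So a period has an alarm with probability at most $1/14$, and the expected number of stages it reveals beyond the first is at most $1/28$. Apply Markov's inequality to the first $M/2$ periods. With probability at least $1-1/7-1/28>3/4$, fewer than half of them have an alarm and together they reveal fewer than $M$ stages.

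On this event they contain at least $MQ/4$ queries. None of these lies in $\mathcal G$, since such a query would be remote and would reveal stage $M$ by Lemma 5.1. ∎

For deterministic algorithms we also use the regularization of Lasry and Lions [11]. If $\bar\zeta$ is bounded and $\Lambda$-Lipschitz, then
$$\psi(x)=\sup_{x'}\inf_{x''}\Big\{\bar\zeta(x'')+\tfrac14\|x'-x''\|^2-\tfrac12\|x-x'\|^2\Big\}\tag{5.4}$$
is $\Lambda$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $|\psi-\bar\zeta|\le\Lambda^2$. A perturbation of slope $\delta$ can thus be moved into the objective, leaving noise of order $\delta^2$. This accounts for the two different exponents in (1.1).

We can now prove the main result.

**Theorem 5.5.** There are absolute constants $c,C>0$ such that, for all $n\ge60$, $T\ge C$ and $0\le\theta\le c$,
$$c\,nTe^{cn\theta^2}\le N_{\rm rand}\le C\,nTe^{Cn\theta^2},\qquad c\,T\big(n+e^{cn\theta}\big)\le N_{\rm det}\le C\,nTe^{Cn\theta}.$$
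If only fixed oracles are allowed, the deterministic bounds are unchanged, and randomized algorithms need at least $cT(n+e^{cn\theta^2})$ evaluations.

*Proof.* The upper bounds are Theorem 3.2. For the lower bounds, fix an algorithm.

Under Rules A and B, take the objective $\phi_0=F$. By Lemma 5.4 and averaging, there are keys for which the first $MQ/4$ queries miss $\mathcal G$ with probability at least $3/4$ over the seed. The noise is at most $C\delta$.

For a deterministic algorithm, run Rule C for $M/2$ periods, with keys for which the event in the proof of Lemma 5.4 occurs. The summands of $\bar\zeta$ are supported in disjoint slabs of width $R_2$, so $\bar\zeta$ is $C\delta$-Lipschitz and bounded by $C\delta$. Define $\psi$ by (5.4). Take the objective $\phi_0=F-\psi$ and the fixed oracle $F-\bar\zeta$. On this oracle the algorithm makes exactly the simulated queries, and the noise is at most $C\delta^2$.

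Let $\delta$ be below a small absolute constant. In all three cases, Lemmas 4.1 and 4.2 show that $\nabla\phi_0$ is $L_0$-Lipschitz for an absolute $L_0$, that $\phi_0(0)-\inf\phi_0\le CM$, and that $\|\nabla\phi_0\|>1/24$ outside $\mathcal G$. Put
$$r=\frac{24L_0\epsilon}L,\qquad\phi(x)=24\epsilon r\,\phi_0\Big(\frac{x-x_0}r\Big),$$
and rescale queries and answers in the same way. Then $\nabla\phi$ is $L$-Lipschitz, and all $\epsilon$-stationary points lie in the image of $\mathcal G$.

Function values are multiplied by $576L_0\epsilon^2/L$. For a small absolute $c'$, Assumption 1.1 therefore holds with $M=2\lfloor c'T\rfloor$. Assumption 1.2 holds with $\delta=c'\theta$ under Rules A and B, and with $\delta=c'\sqrt\theta$ under Rule C.

The algorithm thus needs at least $cTQ$ evaluations. Since $d\ge n/3$, Rule A gives $cnTe^{cn\theta^2}$. With $\delta=0$ it gives $cnT$ for the exact oracle, which is fixed. Rules B and C give $cTe^{cn\theta^2}$ and $cTe^{cn\theta}$ when their $Q$ is at least one. When it is zero, these exponentials are bounded and the bound $cnT$ suffices. ∎

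Two consequences hold within the range of Theorem 5.5. First,
$$N_{\rm rand}=\mathcal O(nT)\quad\text{if and only if}\quad\epsilon=\Omega\big(n^{1/4}\sqrt{L\epsilon_f}\big).$$
So the complexity of Algorithm 1 has the optimal order, and no method keeps that order on a larger range of accuracies, not even by a logarithmic factor.

Second, a deterministic method with complexity $\mathrm{poly}(n)\,T$ exists if and only if $\epsilon=\Omega(\sqrt{nL\epsilon_f/\log n})$. The noise restriction in [5, Theorem 4.5] is therefore necessary for such methods, up to a factor $\sqrt{\log n}$. At the accuracy reached by Algorithm 1, every deterministic method needs $Te^{\Omega(\sqrt n)}$ evaluations.

## 6 Conclusions.

Under bounded noise, the randomized evaluation complexity of finding a stationary point has order $nT\exp(\Theta(n\theta^2))$ in every dimension $n\ge60$. A geometry-correcting trust-region method attains it, with high probability and without knowing the problem constants, throughout the range where the exponential factor is bounded. Randomization is essential for this, since the deterministic exponent is $\Theta(n\theta)$.

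For deterministic algorithms, and for randomized algorithms with fixed oracles, we have not shown that the factor $n$ multiplies the exponential. This matters only when the exponent is $\mathcal O(\log n)$. The absolute constants in the lower bounds are far from practical, and the threshold $n\ge60$ has not been optimized.
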